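# A Short Proof of the Regret Bound for Pricing with Unknown Arrival Rate and Price Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the problem of selling a finite inventory to Poisson customers whose arrival rate and purchase probability are unknown. Avramidis (2020) bounds the worst-case regret of a learn-then-price policy by $O((\log n/n)^{1/4})$, where $n$ is the market size. We give a short, self-contained proof for the same policy, tuning and benchmark. A deterministic inequality bounds the loss at the selected price linearly in the largest estimation error, so only the mean of that error is needed. The proof uses no tail estimates and no Lipschitz condition on the inverse demand function. It does use two consequences of the usual concavity of revenue, a hypothesis that the original proof inherits from Besbes and Zeevi (2009) without listing it. We show that the theorem is false if either consequence is omitted.

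**Keywords** dynamic pricing · exploration-exploitation · regret · maximal inequality

**Mathematics Subject Classification** 90B05 · 93E35 · 62G20

## 1 Introduction

### 1.1 Background

A seller who does not know the demand function can test a grid of prices and then commit to one of them. In the policy of Besbes and Zeevi (2009), the final price is the larger of two estimates: the price that maximizes the revenue rate, and the price that comes closest to clearing the inventory. Avramidis (2020) adapts this policy to a seller who also observes the customers who do not buy. The main result of that paper, its Theorem 1, bounds the regret of the adapted policy, Algorithm AS, by $O((\log n/n)^{1/4})$.

That proof starts from Poisson and Bernoulli tail bounds. It derives separate high-probability statements about the two estimated prices, the sales during learning, and the excess of demand over inventory. It then treats two inventory regimes. These steps occupy Proposition 5 and Lemmas 1, 2 and 4–9 there. (All references to that paper are to its manuscript version.) We use none of these results.

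### 1.2 Overview of the Main Contributions

1. An identity reduces the error of the arrivals-and-sales estimator to deviations of Poisson counts (Proposition 1). It also holds when a test period has no arrivals, so random sample sizes need no treatment.
2. A deterministic inequality shows that taking the larger of two approximately optimal prices loses little revenue (Proposition 2). It covers all inventory regimes and never compares an estimated price with its target.
3. Taking expectations gives the regret bound (Theorem 1), with no Lipschitz condition on the inverse demand function. The same proof covers the sales-only policy (Theorem 2).
4. We make explicit the shape condition on which the result depends (Assumption 2). Read with no such condition, the original statement is false (Proposition 3).

### 1.3 Related Literature

The closest works are Besbes and Zeevi (2009) and Avramidis (2020). The model, the policies and the rate are theirs, as is the idea of counting only the revenue earned after learning. Gallego and van Ryzin (1994) introduce the deterministic benchmark, and control the loss of a fixed price through the variance of demand, as we do.

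Babaioff et al. (2015, Claim 3.2) evaluate a price by its revenue with mean demand capped at the supply. This is our function $F$. They also analyze a run with unlimited stock, a device that we borrow. Their policy and that of Wang et al. (2014) attain faster rates through adaptive experimentation, so their guarantees do not apply to Algorithm AS. Our bound on the mean of a maximum is the standard exponential-moment argument (Boucheron et al. 2013, Section 2.5).

**The Remainder of this Paper.** Sections 2 and 3 describe the model and the policy. Sections 4 and 5 prove the regret bound, Section 6 gives the counterexamples, and Section 7 concludes. Section 8 verifies that concavity implies Assumption 2.

## 2 Problem Formulation and Background

**Model of Demand and Basic Assumptions.** Fix $x,T>0$ and a price interval $P=[\underline p,\overline p]$ with $0<\underline p<\overline p$. In the market of size $n$, at most $nx$ units may be sold during $[0,T]$. Arrivals form a Poisson process of rate $n\lambda$. A customer who is offered $p\in P$ buys one unit with probability $q(p)$, independently of the other customers. A further price $p_\infty$ shuts off demand.

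**Assumption 1** *For positive constants $\underline\lambda,\overline\lambda,\overline M,m_a$:*

*(a) $\underline\lambda\le\lambda\le\overline\lambda$;*

*(b) $q:P\to[0,1]$ is nonincreasing and $\overline M$-Lipschitz;*

*(c) $\max_{p\in P}pq(p)\ge m_a$.*

The class $\mathcal D$ of Avramidis (2020) requires in addition that $|q(p)-q(p')|\ge\underline M|p-p'|$ for a constant $\underline M>0$. We do not need this. Put
$$b:=x/T,\qquad \Lambda(p):=\lambda q(p),\qquad R(p):=p\Lambda(p),\qquad F(p):=p\min\{\Lambda(p),b\}.$$

**Full-Information Deterministic Relaxation.** Let
$$J^D:=\sup\Big\{\int_0^TR(p_t)\,dt:\ \int_0^T\Lambda(p_t)\,dt\le x,\ \ p_t\in P\cup\{p_\infty\}\Big\},$$
where $R$ and $\Lambda$ vanish at $p_\infty$. A policy $\pi$ with expected revenue $J_n^\pi$ has *regret* $1-J_n^\pi/(nJ^D)$.

In the relaxation, posting $p$ until time or stock runs out earns $TF(p)$. Since $q\le1$, we have $F(p)\ge pq(p)\min\{\lambda,b\}$. Therefore
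$$J^D\ge T\max_PF\ge Tm_a\min\{\underline\lambda,b\}.\tag{1}$$

**Assumption 2** *(a) A single price solves the relaxation: $J^D=T\max_PF$.*

*(b) The revenue rate is unimodal: $R(w)\ge\min\{R(p),R(p')\}$ whenever $w$ lies between $p$ and $p'$.*

Both parts hold for *regular* demand, meaning that $\Lambda$ is invertible and $z\mapsto z\Lambda^{-1}(z)$ is concave (Lemma 1). Regular demand is the setting of Besbes and Zeevi (2009). Avramidis (2020) does not list concavity, but takes from that setting both the solution of the relaxation (equation (4) there) and the argument for Lemma 6 there. Section 6 shows that neither part of Assumption 2 can be dropped, even within $\mathcal D$.

Let $\mathcal C$ be the class of pairs $(\lambda,q)$ satisfying Assumptions 1 and 2. It contains every regular model in $\mathcal D$.

**Notation.** We write $y^+:=\max\{y,0\}$, and $a_n\asymp a_n'$ when $a_n/a_n'$ stays between two positive constants for $n\ge2$.

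## 3 Estimation and Pricing Methods

The policy has a learning time $\tau\in(0,T]$ and an integer number $\kappa\ge1$ of test prices. Put $r:=n\tau/\kappa$. We state the policy with all rates divided by $n$. Ties are broken by any fixed rule.

**ALGORITHM AS** or $\pi(\tau,\kappa)$ (Avramidis 2020).

**Step 1.** Split $P$ into $\kappa$ equal intervals. Let $p_1,\dots,p_\kappa$ be their midpoints, their left endpoints, or their right endpoints.

**Step 2.** Post each $p_i$ in turn for time $\tau/\kappa$, recording $N_i$ arrivals and $S_i$ sales. With $0/0:=0$, set
$$\widehat\lambda:=\frac1\kappa\sum_{i=1}^\kappa\frac{N_i}r,\qquad\widehat q_i:=\frac{S_i}{N_i},\qquad\widehat\Lambda_i:=\widehat\lambda\widehat q_i.$$

**Step 3.** Let $\widehat p^u$ be a test price maximizing $p_i\widehat q_i$, and let $\widehat p^c$ be one minimizing $|\widehat\Lambda_i-b|$.

**Step 4.** Post $\widehat p:=\max\{\widehat p^u,\widehat p^c\}$ during $(\tau,T]$.

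If the stock runs out at any stage, the seller switches to $p_\infty$.

For the analysis, we define $N_i$, $S_i$ and $\widehat p$ by running these steps on the same customers with unlimited stock. Then $N_i$ and $S_i$ are exactly Poisson, with means $\lambda r$ and $\Lambda(p_i)r$. Let $L:=\sum_iS_i$, and let $Y$ be the demand during $(\tau,T]$ in this run. Given the test data, $Y$ is Poisson with mean $n(T-\tau)\Lambda(\widehat p)$.

The actual run agrees with this one until its stock is gone. On every sample path, including those with a stock-out during learning, the actual revenue after time $\tau$ is therefore
$$\widehat p\,\min\{Y,(\lfloor nx\rfloor-L)^+\}.\tag{2}$$

## 4 Results on Estimation

Put $\varepsilon:=\max_i|\widehat\Lambda_i-\Lambda(p_i)|$.

**Proposition 1** *(Mean of the Largest Estimation Error.) Under Assumption 1,*
$$\mathbb E[\varepsilon]\le3\left(\frac{\overline\lambda}\kappa+\frac{\kappa^2\log(4\kappa)}{n\tau}\right).$$

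*Proof of Proposition 1.* We have $S_i=\widehat q_iN_i$, even when $N_i=0$. Hence
$$\widehat\Lambda_i-\Lambda(p_i)=\Big(\frac{S_i}r-\Lambda(p_i)\Big)-\widehat q_i\Big(\frac{N_i}r-\lambda\Big)+\widehat q_i(\widehat\lambda-\lambda).\tag{3}$$
Let $W$ be the largest value of $|X-\mathbb EX|$ among the $2\kappa$ counts $X=N_i,S_i$. Since $0\le\widehat q_i\le1$ and $\widehat\lambda$ is the average of the $N_i/r$, identity (3) gives $\varepsilon\le3W/r$.

Each count $X$ is Poisson with mean at most $\overline\lambda r$. For $|t|\le1$ we have $e^t-1-t\le t^2$, so
$$\mathbb E\,e^{t(X-\mathbb EX)}=e^{(e^t-1-t)\mathbb EX}\le e^{\overline\lambda rt^2}.$$
Taking $t=\pm1/\kappa$ and using Jensen's inequality,
$$e^{\mathbb EW/\kappa}\le\mathbb E\,e^{W/\kappa}\le\sum_X\mathbb E\big[e^{(X-\mathbb EX)/\kappa}+e^{-(X-\mathbb EX)/\kappa}\big]\le4\kappa\,e^{\overline\lambda r/\kappa^2}.$$
Take logarithms and multiply by $3\kappa/r$. □

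## 5 Results on Pricing

### 5.1 Regret Upper Bound for Algorithm AS

**Theorem 1** *Let $\pi_n:=\pi(\tau_n,\kappa_n)$, where*
$$\tau_n\asymp\Big(\frac{\log n}n\Big)^{1/4},\qquad\kappa_n\asymp\Big(\frac n{\log n}\Big)^{1/4}.\tag{4}$$
*There is a constant $K_0$ such that, for every $n\ge2$,*
$$\inf_{(\lambda,q)\in\mathcal C}\frac{J_n^{\pi_n}}{nJ^D}\ge1-K_0\Big(\frac{\log n}n\Big)^{1/4}.$$

The key to the proof is the following deterministic fact. It holds for errors $\delta$ of any size, which allows us to take expectations directly.

**Proposition 2** *(Loss at the Larger of Two Prices.) Let Assumptions 1(b) and 2(b) hold. Suppose that $u,c\in P$ and $\delta\ge0$ satisfy*
$$R(u)\ge\max_PR-\overline p\delta,\qquad|\Lambda(c)-b|\le\min_P|\Lambda-b|+\delta.\tag{5}$$
*Then $w:=\max\{u,c\}$ satisfies $F(w)\ge\max_PF-2\overline p\delta$.*

*Proof of Proposition 2.* Fix $p\in P$. Let $z$ be the point of the interval $\Lambda(P)$ nearest to $b$. It lies between $b$ and each value of $\Lambda$. In particular,
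$$|\Lambda(c)-z|=|\Lambda(c)-b|-|z-b|\le\delta.$$
Since $z$ also lies between $b$ and $\Lambda(p)$,
$$\min\{\Lambda(p),b\}-\delta\le\Lambda(c)\le\max\{\Lambda(p),b\}+\delta.\tag{6}$$

*Case 1: $w>\max\{u,p\}$.* Then $w=c>p$, and the left inequality in (6) gives
$$F(w)\ge c\big(\min\{\Lambda(p),b\}-\delta\big)\ge F(p)-\overline p\delta.$$

*Case 2: $w\le\max\{u,p\}$.* Then $w$ lies between $u$ and $p$, so unimodality and (5) give $R(w)\ge R(p)-\overline p\delta$. Put $\theta:=b/\max\{\Lambda(p),b\}\in(0,1]$, so that $F(p)=\theta R(p)$. By monotonicity and (6), $\Lambda(w)\le\Lambda(c)\le b/\theta+\delta$. Thus $\theta\Lambda(w)-\delta$ is at most $b$, and it is also at most $\Lambda(w)$. Multiplying by $w$,
$$F(w)\ge\theta R(w)-\overline p\delta\ge F(p)-2\overline p\delta.\qquad\square$$

*Proof of Theorem 1.* The first two steps apply to arbitrary $n$, $\tau$ and $\kappa$.

*Step 1: the selected price.* Put $B:=\overline\lambda(1+\overline p\,\overline M)$. The objectives $R/\overline p$ and $-|\Lambda-b|$ are both $(B/\overline p)$-Lipschitz, and every price is within $\overline p/\kappa$ of a test price. Restricting either objective to the test prices therefore lowers its maximum by at most $B/\kappa$.

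At a test price, replacing $\Lambda(p_i)$ by $\widehat\Lambda_i$ changes either objective by at most $\varepsilon$. The prices $\widehat p^u$ and $\widehat p^c$ maximize the respective estimated objectives; for $\widehat p^u$ this holds because $\widehat\lambda\ge0$ is a common factor. So (5) holds with $u=\widehat p^u$, $c=\widehat p^c$ and $\delta=2\varepsilon+B/\kappa$. Proposition 2 and Assumption 2(a) give
$$TF(\widehat p)\ge J^D-2T\overline p\,(2\varepsilon+B/\kappa).\tag{7}$$

*Step 2: the revenue.* The revenue (2) is at least
$$\widehat p\min\{Y,nx\}-\overline p(L+1)\ \ge\ nTF(\widehat p)-\overline p\big(|Y-nT\Lambda(\widehat p)|+L+1\big).$$
We have $\mathbb EL\le n\overline\lambda\tau$. Given the test data, $Y$ has variance at most $n\overline\lambda T$, and its mean is within $n\overline\lambda\tau$ of $nT\Lambda(\widehat p)$. Hence
$$\mathbb E|Y-nT\Lambda(\widehat p)|\le(n\overline\lambda T)^{1/2}+n\overline\lambda\tau.$$
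Taking expectations, and using (7) and Proposition 1, we obtain
$$J^D-\frac{J_n^\pi}n\le\overline p\left[2\overline\lambda\tau+\frac{2T(B+6\overline\lambda)}\kappa+\frac{12T\kappa^2\log(4\kappa)}{n\tau}+\Big(\frac{\overline\lambda T}n\Big)^{1/2}+\frac1n\right].\tag{8}$$

*Step 3: the tuning.* Put $\rho_n:=(\log n/n)^{1/4}$. Under (4), the third term in the bracket is $O(\log n/(n\rho_n^3))=O(\rho_n)$. The other terms are also $O(\rho_n)$. Divide by $J^D$ and use (1). None of the constants depends on the choice of $(\lambda,q)\in\mathcal C$. □

### 5.2 The Sales-Only Policy

The policy of Besbes and Zeevi (2009) uses $\widehat\Lambda_i:=S_i/r$ and chooses $\widehat p^u$ to maximize $p_i\widehat\Lambda_i$. Otherwise it coincides with Algorithm AS. The next result corresponds to Theorem 2 of Avramidis (2020).

**Theorem 2** *Fix $M,K,m>0$. Under (4), the sales-only policy has regret $O((\log n/n)^{1/4})$, uniformly over all nonincreasing $K$-Lipschitz functions $\Lambda:P\to[0,M]$ that satisfy $\max_PR\ge m$ and Assumption 2.*

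*Proof of Theorem 2.* Represent the demand by $\lambda=M$ and $q=\Lambda/M$, so that Assumption 1 holds. In the proof of Proposition 1, we now have $\varepsilon\le W/r$ directly. The rest of that proof, and the proof of Theorem 1, are unchanged. □

## 6 Counterexamples

This section is not needed for the upper bounds. It shows why Assumption 2 has to appear in their statements.

**Proposition 3** *(Neither Part of Assumption 2 Can Be Omitted.) Let $P=[1,3]$, $T=1$, $x=2$, $\lambda=5$ and $q(p)=R(p)/(5p)$, with $R$ as below. Let $\pi_n$ use left endpoints and satisfy (4). Both models belong to $\mathcal D$ for suitable class constants.*

*(i) If $R(p)=4+(2-p)^+$, then Assumption 2(b) holds, but $\limsup_nJ_n^{\pi_n}/(nJ^D)\le22/23$.*

*(ii) If $R(p)=4+|p-2|$, then Assumption 2(a) holds, but $\limsup_nJ_n^{\pi_n}/(nJ^D)\le4/5$.*

*Proof of Proposition 3.* On $[1,2]$, both models have $\Lambda(p)=6/p-1$. On $[2,3]$, they have $\Lambda(p)=4/p$ and $\Lambda(p)=1+2/p$, respectively. So $\Lambda$ is positive and continuous, $\Lambda(1)=5$, and all slopes lie in $[-6,-2/9]$. This gives membership in $\mathcal D$.

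The total revenue is at most $3L+\widehat p\min\{Y,2n\}$. Conditioning on the test data and applying Jensen's inequality,
$$J_n^{\pi_n}/n\le15\tau_n+\mathbb EF(\widehat p).\tag{9}$$

*Proof of (i).* Here $R$ is nonincreasing, hence unimodal, and $\max_PF=4$. In the relaxation, post price $1$ for time $2/11$ and price $3$ for time $9/11$. This uses $10/11+12/11=2$ units and earns $46/11$. Thus $J^D\ge46/11$, and (9) gives the claim.

*Proof of (ii).* Since $R\le5=F(3)$, we have $J^D=5$ and Assumption 2(a) holds. The function $F$ is continuous and $F(2)=4$. By (9), it suffices to show that $\widehat p\to2$ in probability.

As $\Lambda(2)=b$, Step 1 above gives $|\Lambda(\widehat p^c)-\Lambda(2)|\le2\varepsilon+B/\kappa_n$. By Proposition 1 and the slope bound, $\widehat p^c\to2$ in probability. It remains to show that $\mathbb P(\widehat p^u>2)\to0$.

Put $e_i:=\widehat\Lambda_i-\Lambda(p_i)$. Each of the three terms in (3) has second moment at most $5/r$, so $\mathbb Ee_i^2\le45/r$. If $\widehat p^u=p_i>2$, then $p_i\widehat\Lambda_i\ge p_1\widehat\Lambda_1$ with $p_1=1$, which forces
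$$3|e_i|+|e_1|\ge R(1)-R(p_i)=3-p_i=2(\kappa_n+1-i)/\kappa_n.$$
The left side has second moment at most $720/r$. Markov's inequality for its square and a union bound give
$$\mathbb P(\widehat p^u>2)\le\frac{180\kappa_n^2}r\sum_{j\ge1}\frac1{j^2}=O\Big(\frac{\kappa_n^3}{n\tau_n}\Big)=O\Big(\frac1{\log n}\Big).\qquad\square$$

*Remark 1.* Requiring $R$ to have a unique maximizer would not rescue the uniform bound. In (ii), for large $n$, add $(p-p_{\kappa_n})^+/10$ to $R$. The resulting models lie in one fixed class $\mathcal D$. Price $3$ is now the only maximizer of $R$, and it still solves the relaxation. Demand at the test prices is unchanged, so the policy earns the same revenue, while $J^D$ increases.

## 7 Conclusion

The regret bound for Algorithm AS follows from a deterministic inequality for the selected price and a bound on the mean of the largest Poisson deviation. The first three terms in (8) are the costs of learning, discretization and estimation, and (4) balances them. The estimator enters the bound only through $\mathbb E[\varepsilon]$. Another demand estimator can therefore be analyzed by replacing Proposition 1 alone.

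## 8 Proofs

The following fact is classical (Gallego and van Ryzin 1994; Besbes and Zeevi 2009). We include a proof to keep the paper self-contained.

**Lemma 1** *If $\Lambda$ is continuous and strictly decreasing, and $g(z):=z\Lambda^{-1}(z)$ is concave on $\Lambda(P)$, then Assumption 2 holds.*

*Proof of Lemma 1.* Part (b) holds because $R=g\circ\Lambda$, with $g$ concave and $\Lambda$ monotone.

For part (a), take a feasible path that spends total time $s\in(0,T]$ at prices in $P$. Its average demand rate over that time equals $\Lambda(p)$ for some $p\in P$, and feasibility gives $s\Lambda(p)\le x$. By Jensen's inequality, its revenue is at most
$$s\,g(\Lambda(p))=p\,s\Lambda(p)\le p\min\{T\Lambda(p),x\}=TF(p).$$
A path with $s=0$ earns nothing. Hence $J^D\le T\max_PF$, and the reverse inequality is in (1). □
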